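\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nb}{ne}

\title{The Sample Size Needed to Select a\\ Graphical Gaussian Model with Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

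\begin{document}
\maketitle

\begin{abstract}
Graphical Gaussian models with edge regular, vertex regular, regular or permutation-generated colourings form four lattices, proposed as search spaces for data with more variables than observations. For connected graphs of bounded degree and randomly drawn parameters, we determine how many observations are needed to select any given regular model in each lattice containing it, up to logarithmic factors and the size of the largest colour class. In the edge regular and vertex regular lattices a model with $d$ parameters requires $d^{4}$ observations. In the regular and permutation-generated lattices it requires $\kappa^{-2}$, where $\kappa$ is a combinatorial threshold defined by its submodels. This is attained by a polynomial time procedure which controls the overall error rate at every parameter value. In these two lattices the procedure recovers almost all colour classes of a model on $p$ variables from $O(\log p)$ observations, with no assumption that distinct parameters are well separated.\\

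\noindent\emph{Keywords:} Coloured graph; Covariance selection; Equitable partition; Expectation threshold; Model selection; Permutation symmetry
\end{abstract}

\section{Introduction}

The graphical Gaussian models of \citet{hl} combine conditional independence with equalities between concentrations, and are represented by graphs with coloured vertices and edges. They are intended for problems in which the number of variables $p$ is large compared with the number of observations $n$. To be of use there, the colouring has to be learnt from the data.

\citet{gehrmann} showed that four classes of colourings form lattices: the edge regular, the vertex regular, the regular and the permutation-generated ones. She applied the search of \citet{eh} to the first and last of these, with five and four variables respectively. She left open how to search the permutation-generated models for general $p$, whether selection remains feasible as $p$ grows, and whether a fused lasso could be made to work within the edge regular models. She also noted that the search has no control of the overall error rate.

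Later work has produced penalised composite likelihood methods \citep{li}, methods for paired data with a known pairing \citep{ranciati,roverato}, and Bayesian methods for classes with explicit normalising constants \citep{graczyk,chojecki}. To our knowledge, none of it determines how many observations are needed in any of the four lattices. There is a simple reason to be pessimistic. Among $d$ parameters drawn from an interval, the closest two differ by about $d^{-2}$, and it takes about $d^{4}$ observations to tell them apart. Recovery theorems for equality patterns, such as those of \citet{ke} in regression, therefore assume a minimum gap. If $d$ is of order $p$, as it is for paired data, even equally spaced values cannot be resolved individually with $n<p$.

The main results of this article are that the pessimism is justified for edge regular and for vertex regular colourings, and that it is mistaken once both regularities are imposed. In a regular colouring one equality forces others among the neighbours, so that the lattice behaves like an error-correcting code. We attach to a model $\cG$ in the regular or permutation-generated lattice a number $\kappa\in(0,1]$, defined by the codimensions of its submodels. For every connected $\cG$ of bounded degree, with random parameters and colour classes of size at most $h$, the least sample size $n(\cG)$ at which it can be selected with error control satisfies
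\[
c\,\max\Big\{\log p,\ \frac{\kappa^{-2}}{h\log^{6}p}\Big\}\ \le\ n(\cG)\ \le\ C\,\kappa^{-2}\log p
\]
(Theorem \ref{thm_main}). The lower bound holds for all procedures, and a single polynomial time procedure attains the upper bound. Whatever the value of $\kappa$, that procedure finds any given colour class exactly with probability $1-O(\sqrt{\log p/n})$ (Theorem \ref{thm_upper}). In the other two lattices a single class already costs about $d^{2}/h$ observations, and the whole model at least about $d^{4}/h$ (Theorem \ref{thm_b}). For a cycle with a reflection symmetry, the choice of lattice makes the difference between $\log p$ and roughly $p^{4}$ observations.

The procedure computes an approximate bisimulation, a notion from systems theory \citep{girard}; a related tolerant partition refinement appears in \citet{cardelli}. Equitable partitions have been estimated from graph signals by \citet{scholkemper}, and recursive matching of neighbourhoods is used to align two random graphs by \citet{ganassali}. Isomorphism testing for randomly perturbed but exactly observed graphs is studied in \citet{gaudio} and \citet{anastos}. In our setting the graph and its symmetries are arbitrary and the weights are observed with noise. The new structural fact, on which both bounds rest, is that the regular submodels of codimension $r$ around a given colour class have only $e^{O(r)}$ certificates (Proposition \ref{prop_forest}).

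\section{Preliminaries and Notation}

\subsection{Coloured Graphs and Their Models}

Let $G=(V,E)$ be an undirected graph with $|V|=p\ge2$. Its \emph{factor graph} $G_{F}$ has node set $V\cup E$ and joins each edge to its two end vertices. We write $\nb(x)$ for the set of neighbours of a node $x$ in $G_{F}$. For a symmetric matrix $K$, we put $k_{x}=k_{\alpha\alpha}$ if $x$ is the vertex $\alpha$ and $k_{x}=k_{\alpha\beta}$ if $x$ is the edge $\alpha\beta$.

A \emph{colouring} $\cG$ of $G$ is a partition of $V\cup E$ in which no class contains both a vertex and an edge. For a class $u$ let $T^{u}$ be the symmetric $0$--$1$ matrix indicating its members. The model represented by $\cG$ consists of the distributions $\mathcal{N}_{p}(0,K^{-1})$ with
\[
K=K(\lambda)=\sum_{u}\lambda_{u}T^{u}\quad\text{positive definite}.
\]
We write $\cH\preceq\cG$ if every class of $\cH$ is a union of classes of $\cG$, which is the same as model inclusion. The meet $\wedge$ of two colourings of $G$ is their finest common coarsening.

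\subsection{The Lattices}

A colouring is \emph{edge regular} if edges of equal colour join the same vertex classes. It is \emph{vertex regular} if vertices of equal colour have the same number of neighbours in each vertex class along each edge class. It is \emph{regular} if it is both. Equivalently, it is an equitable partition of $G_{F}$: nodes of equal colour have the same number of neighbours in every class. It is \emph{permutation-generated} if its classes are the orbits of a subgroup of $\mathrm{Aut}(G)$. The four sets of colourings are denoted by $B$, $P$, $R$ and $\Pi$, and the set of all colourings by $\cC$. We have $\Pi\subset R=B\cap P$.

Each $X\in\{\cC,B,P,R,\Pi\}$ is stable under $\wedge$, and every colouring $\cH$ has a coarsest refinement $s_{X}(\cH)$ in $X$ \citep[Section 5]{gehrmann}. For $B$, $P$ and $R$ it is found in polynomial time by splitting classes which violate the definition. The classes of $s_{\Pi}(\cH)$ are the orbits of the group of colour preserving automorphisms, which can be computed in polynomial time for graphs of bounded degree \citep{luks}.

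\subsection{Error Control and Sample Size}\label{sec_setting}

Fix $\Delta\ge2$ and $0<\omega\le1\le\Lambda$. Let $\Theta$ be the set of symmetric $p\times p$ matrices $K$ with eigenvalues in $[1/\Lambda,\Lambda]$, whose graph $G(K)$ has degrees at most $\Delta$, and whose non-zero off-diagonal entries are at least $\omega$ in absolute value. These are common conditions for selecting an uncoloured graph. They say nothing about differences between entries.

Colour $G(K)$ according to equality of the $k_{x}$, separately for vertices and edges, and apply $s_{X}$. The result $\cG_{X}(K)$ represents the smallest model in $X$ containing $K$. A \emph{procedure} maps $n$ independent observations to a coloured graph $\hG\in X$. It has \emph{level} $\delta$ if
\[
\Prob_{K}\big(\hG\preceq\cG_{X}(K)\big)\ge1-\delta\qquad\text{for all }K\in\Theta.
\]
Thus if one accepts precisely the models containing $\hG$, the probability of rejecting any true model in $X$ is at most $\delta$.

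No procedure can have power uniformly over a model, as $K$ may be arbitrarily close to a submodel. We therefore draw the parameters at random. From now on $\cG$ is a regular colouring of a connected graph $G$ with degrees at most $\Delta$. Its set of classes is $U$, their number is $d$, so that $2\le d\le p^{2}$, and the largest has $h$ elements. The $\lambda_{u}$ are independent, with law $\pi_{V}$ for vertex classes and $\pi_{E}$ for edge classes. Both laws have densities bounded by $M$, and for all $\lambda$ in the product of the supports $K(\lambda)$ lies in $\Theta$ and has graph $G$. The uniform laws on $[2,3]$ and $[1/(2\Delta),1/\Delta]$ are an example. We write $\Prob_{\cG}$ for the joint law of $\lambda$ and the sample.

\begin{definition}
For $\cG\in X$, the \emph{sample size} $n_{X}(\cG)$ is the least $n\ge1$ for which some procedure of level $1/10$ satisfies $\Prob_{\cG}(\hG=\cG)\ge4/5$, however the vertices of $\cG$ are labelled.
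\end{definition}

The letters $c$ and $C$ denote positive constants such that $1/c$ and $C$ are bounded by polynomials in $\Delta$, $\Lambda$, $1/\omega$ and $M$. Constants with subscripts are absolute.

\section{Structure of Regular Submodels}

\subsection{Irreducible Fusions}

A colouring $\cH\preceq\cG$ of the same graph $G$ is a partition of $U$, whose parts we call \emph{blocks}. A block is \emph{composite} if it contains more than one class. The \emph{codimension} $r(\cH)$ is $d$ minus the number of blocks, and $\supp\cH\subseteq U$ is the union of the composite blocks, so that $|\supp\cH|\le2r(\cH)$. If $\cH$ is regular we call it a \emph{fusion} of $\cG$.

The \emph{quotient} $Q(\cH)$ of a fusion is the graph on its blocks in which two blocks are adjacent if they contain adjacent nodes of $G_{F}$. It is connected, and by regularity its degrees are at most $\Delta$. Also by regularity, a path in $Q(\cH)$ can be lifted to $G_{F}$, and hence to $Q(\cG)$, starting from any member of its first block. A fusion $\cH\neq\cG$ is \emph{irreducible} if its composite blocks induce a connected subgraph of $Q(\cH)$.

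\begin{lemma}\label{lem_comp}
Every fusion $\cH\ne\cG$ is the meet of irreducible fusions with disjoint supports, called its components. The support of an irreducible fusion becomes connected in $Q(\cG)$ on adding at most one class.
\end{lemma}

\begin{proof}
Let $D$ be a connected component of the subgraph of $Q(\cH)$ induced by the composite blocks. Let $\cH_{D}$ keep the blocks in $D$ and split all others into classes of $\cG$. The neighbours of a node in a block of $D$ lie in blocks of $D$ or in blocks consisting of one class. These are blocks of both $\cH$ and $\cH_{D}$, so nodes in the same block of $D$ have equal neighbour counts in $\cH_{D}$. So do nodes in the same class of $\cG$. Hence $\cH_{D}$ is an irreducible fusion, and $\cH$ is the meet of the $\cH_{D}$.

Now let $\cH$ be irreducible. If $\supp\cH=U$ there is nothing to prove. Otherwise some block $\{w\}$ is adjacent to a composite block. For any $v\in\supp\cH$ there is a path in $Q(\cH)$ from the block of $v$ to $\{w\}$ through composite blocks. Its lift from $v$ stays in $\supp\cH$ until it ends at $w$. Thus $\supp\cH\cup\{w\}$ is connected.
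\end{proof}

\subsection{Certificates}

\begin{definition}
A symmetric relation $\sim$ on $V\cup E$ which relates no vertex to an edge is \emph{matched} if, whenever $x\sim y$, there is a bijection $\phi:\nb(x)\to\nb(y)$ with $z\sim\phi(z)$ for all $z$.
\end{definition}

A union of matched relations is matched, and so is the relation of having equal colour in a regular colouring. Conversely, a matched relation generates a regular colouring. For this it is enough that $z$ and $\phi(z)$ always lie in the same generated class, since neighbour counts are then preserved along chains of related nodes. We say that two classes $v,w\in U$ are \emph{linked} by $\sim$ if $x\sim y$ for some $x\in v$ and $y\in w$.

A block of $k$ classes has $k^{k-2}$ spanning trees. The point of the next result is that exponentially many are enough.

\begin{proposition}\label{prop_forest}
Let $A=650\Delta^{8}$. For each $u\in U$ and $r\ge1$ there is a set $\mathcal{W}(u,r)$ of at most $A^{r}$ forests on $U$, each with $r$ edges, with the following property. Let $\sim$ be a matched relation which relates all nodes of equal colour in $\cG$, and suppose that it generates an irreducible fusion $\cH$ with $r(\cH)=r$ and $u\in\supp\cH$. Then some forest in $\mathcal{W}(u,r)$ consists of links of $\sim$ and has the blocks of $\cH$ as its connected components.

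In particular, at most $A^{r}$ irreducible fusions of codimension $r$ have $u$ in their support.
\end{proposition}

\begin{proof}
We construct a forest from $\sim$ and count the possible results. Fix an ordering of $U$ and put $U_{0}=\supp\cH$. We maintain a partition $\cP$ of $U$, initially $\cG$, a set of \emph{closed} classes, initially empty, and a \emph{root}. The following step is repeated until all classes in $U_{0}$ are closed.

If there is no root yet, or all classes in the root's block of $\cP$ are closed, the first unclosed class in $U_{0}$ becomes the root. Let $v$ be the first unclosed class in the root's block. If $v$ is linked to no class outside this block, close $v$. Otherwise choose $x\in v$ and $y\in w$ with $x\sim y$ and $w$ outside the block, and carry out a \emph{round}, in the manner of \citet{hk}:
\begin{itemize}
\item Record the pair $(x,y)$. Recording a pair adds the edge between its two classes to the forest and merges their blocks in $\cP$.
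\item For each newly recorded pair $(x',y')$, take a bijection $\phi$ as in the definition and go through $z\in\nb(x')$. Whenever $z$ and $\phi(z)$ currently lie in different blocks, record $(z,\phi(z))$ as a child of $(x',y')$.
\end{itemize}
At the end of a round, $\cP$ is generated by $\cG$ and the recorded pairs, and each of these has a bijection respecting $\cP$. Hence $\cP$ is a fusion between rounds. When the construction stops no link leaves a block, so $\cP=\cH$ and the forest is as required.

For fixed $U_{0}$, we bound the number of resulting forests by guessing the course of the construction at random, without knowing $\sim$. There are at most $|U_{0}|+r\le3r$ steps. For each we toss a coin to decide between closing $v$ and starting a round. A round which records $\rho$ pairs is guessed as follows.
\begin{enumerate}[(i)]
\item The number $\rho$ is guessed with probability $2^{-\rho}$.
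\item Let $W$ be the block of $w$ at the start of the round. The round produces a fusion of $\cP$ of codimension $\rho$ which merges $W$ with the block of $v$. By Lemma \ref{lem_comp}, with $\cP$ in place of $\cG$, these two blocks lie in a connected set of at most $2\rho+1$ nodes of $Q(\cP)$. So their distance is at most $2\rho$, which leaves at most $\Delta^{2\rho}$ candidates for $W$.
\item Given $W$, the class $w$ is guessed with probability $1/|W|\ge2^{-|W|}$.
\item The classes of a child are neighbours in $Q(\cG)$ of the respective classes of its parent, and siblings have different pairs of classes. The edges added in the round are therefore determined by $(v,w)$ and a rooted subtree with $\rho$ nodes of the $\Delta^{2}$-ary tree. There are at most $(e\Delta^{2})^{\rho}$ such subtrees.
\end{enumerate}
The values of $\rho$ sum to $r$. Each $W$ is absorbed into the root's block, and a block whose classes are all closed never changes again. So the sets $W$ are disjoint and contain none of the roots. Every composite block of $\cH$ contains one root, whence $\sum|W|\le r$. Each possible forest is thus guessed with probability at least
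\[
8^{-r}\,2^{-r}\,\Delta^{-2r}\,2^{-r}\,(e\Delta^{2})^{-r}=(32e\Delta^{4})^{-r},
\]
and there are at most $(32e\Delta^{4})^{r}$ of them.

By Lemma \ref{lem_comp}, $U_{0}$ is connected in the graph joining classes at distance at most two in $Q(\cG)$. This graph has degrees at most $\Delta^{2}$, so it has at most $(e\Delta^{2})^{k-1}$ connected $k$-sets containing $u$. Summing over $k\le2r$ gives at most $(e\Delta^{2})^{2r}$ choices of $U_{0}$, and $32e^{3}\Delta^{8}\le A$. For the last claim, let $\sim$ be equality of colour in $\cH$.
\end{proof}

\subsection{The Threshold of a Model}

\begin{definition}\label{def_kappa}
Let $\cG\in X$, where $X$ is $R$ or $\Pi$. A \emph{cover} is a set $\mathfrak{D}$ of colourings $\cD\preceq\cG$ of $G$, not necessarily in $X$, such that every fusion $\cH\ne\cG$ in $X$ satisfies $\cH\preceq\cD$ for some $\cD\in\mathfrak{D}$. The \emph{threshold} of $\cG$ is
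\[
\kappa_{X}(\cG)=\max\Big\{t\in[0,1]:\ \sum_{\cD\in\mathfrak{D}}t^{\,r(\cD)}\le\tfrac12\ \text{ for some cover }\mathfrak{D}\Big\}.
\]
\end{definition}

This is a lattice analogue of the expectation threshold of \citet{kk}. The maximal proper fusions in $X$ form one cover, and for it the sum plays the part of the weight enumerator of a code. The analogue of the minimum distance gives a simple bound.

\begin{proposition}\label{prop_distance}
If every fusion other than $\cG$ has codimension at least $j\ge1$, then $\kappa_{X}(\cG)\ge d^{-1/j}/(3A)$.
\end{proposition}

\begin{proof}
The irreducible fusions form a cover, and at most $dA^{r}$ of them have codimension $r$. At the stated value of $t$ we have $\sum_{r\ge j}d(At)^{r}\le\sum_{r\ge1}3^{-r}=1/2$.
\end{proof}

\section{Model Selection}

\subsection{The Procedure}

Let $S$ be the matrix of sample second moments and let $e_{\alpha}$ be the unit vectors. For $\delta\in(0,1)$ and a sufficiently large $C_{0}$, put
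\[
\varepsilon=C_{0}\Lambda^{3}\Delta\sqrt{\log(p/\delta)/n},\qquad b=\Lambda\sqrt{\Delta+1},\qquad\tau=\varepsilon/(2b^{2}).
\]
Throughout this section $n$ is so large that $\varepsilon<\omega/2$, for which $n\ge C\log(p/\delta)$ suffices. The first step below is a version of the estimator of \citet{clime}.
\begin{enumerate}
\item For each $\alpha$ use linear programming to find $\hat k^{\alpha}\in\mathbb{R}^{V}$ with $\|\hat k^{\alpha}\|_{1}\le b$ and $\|S\hat k^{\alpha}-e_{\alpha}\|_{\infty}\le b\tau$, returning any model if there is none. Put $\hat k_{\alpha\beta}=(\hat k^{\alpha}_{\beta}+\hat k^{\beta}_{\alpha})/2$ and take the graph whose edges satisfy $|\hat k_{\alpha\beta}|>\omega/2$.
\item Relate two vertices, or two edges, $x$ and $y$ if $|\hat k_{x}-\hat k_{y}|\le2\varepsilon$.
\item If $X$ is $R$ or $\Pi$, repeatedly delete any related pair $x,y$ for which there is no perfect matching of $\nb(x)$ with $\nb(y)$ by related pairs.
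\item Let $\hH$ be the colouring generated by the remaining pairs. Return $\hG=s_{X}(\hH)$.
\end{enumerate}
Step 3 finds the largest matched relation contained in that of Step 2. The transitive closure is taken only afterwards, because taken before it would typically chain most parameters together. For fixed $\Delta$ the running time is polynomial in $p$ and $n$.

\begin{proposition}\label{prop_level}
For every $K\in\Theta$, with probability at least $1-\delta$, Step 1 finds $G(K)$, all entries of $K$ are estimated to within $\varepsilon$, and $\hG\preceq\cG_{X}(K)$. In particular the procedure has level $\delta$.
\end{proposition}

\begin{proof}
Let $\Sigma=K^{-1}$. By Bernstein's inequality and a union bound, all entries of $S-\Sigma$ are at most $\tau$ in absolute value with probability at least $1-\delta$. The columns of $K$ have $l_{1}$ norm at most $b$, so they are then feasible. Any feasible vector satisfies $\|\Sigma\hat k^{\alpha}-e_{\alpha}\|_{\infty}\le2b\tau$. Multiplying by $K$ gives $\|\hat k^{\alpha}-Ke_{\alpha}\|_{\infty}\le2b^{2}\tau=\varepsilon$, and the graph is correct because $\varepsilon<\omega/2$.

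Nodes of equal colour in $\cG_{X}(K)$ are now related in Step 2. If $X$ is $R$ or $\Pi$ these pairs form a matched relation and survive Step 3. Hence $\hH\preceq\cG_{X}(K)$, and so $s_{X}(\hH)\preceq\cG_{X}(K)$.
\end{proof}

\subsection{Probability of Correct Selection}

Let $\approx$ be the largest matched relation on $V\cup E$ in which related nodes satisfy $|k_{x}-k_{y}|\le4\varepsilon$, where $K=K(\lambda)$. It relates all nodes of equal colour in $\cG$, so it generates a fusion $\cH_{\lambda}$, which depends on $\lambda$ but not on the sample. If $\cG\in X$ and $X$ is $R$ or $\Pi$, then on the event of Proposition \ref{prop_level} the relation found in Step 3 is contained in $\approx$, and therefore
\begin{equation}\label{eq_sandwich}
\cH_{\lambda}\preceq\hH\preceq\hG\preceq\cG.
\end{equation}

\begin{proposition}\label{prop_spread}
Let $\eta=128AM\varepsilon$. For every $u\in U$ and every colouring $\cD\preceq\cG$ of $G$,
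\[
\Prob_{\cG}(u\in\supp\cH_{\lambda})\le\eta,\qquad\Prob_{\cG}(\cH_{\lambda}\preceq\cD)\le\eta^{\,r(\cD)}.
\]
\end{proposition}

\begin{proof}
We may assume $\eta\le1$ and $r(\cD)\ge1$. Let $\cI$ be a component of $\cH_{\lambda}$, and restrict $\approx$ to pairs of equal colour in $\cI$. The restriction generates $\cI$. It is matched, because every block of $\cH_{\lambda}$ adjacent to a composite block of $\cI$ is also a block of $\cI$, and pairs within a class of $\cG$ can be matched within classes of $\cG$. So Proposition \ref{prop_forest} provides a forest for $\cI$ whose edges $vw$ all satisfy $|\lambda_{v}-\lambda_{w}|\le4\varepsilon$. For a fixed forest with $r$ edges this has probability at most $(8M\varepsilon)^{r}$, as one sees by integrating out leaves one at a time. The first probability is thus at most $\sum_{r\ge1}(8AM\varepsilon)^{r}\le\eta$.

Suppose that $\cH_{\lambda}\preceq\cD$. The components whose supports meet $\supp\cD$ already imply all equalities of $\cD$, so their total codimension $r$ is at least $r(\cD)$. Assign each of them to one class $v\in\supp\cD$ in its support and let $r_{v}$ be its codimension, with $r_{v}=0$ for unused classes. As $|\supp\cD|\le2r$, there are at most $8^{r}$ vectors $(r_{v})$ with sum $r$. For each of them there are at most $A^{r}$ choices of forests from the sets $\mathcal{W}(v,r_{v})$. The supports are disjoint, so we need only consider choices whose union is a forest with $r$ edges. Hence the second probability is at most
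\[
\sum_{r\ge r(\cD)}(64AM\varepsilon)^{r}=\sum_{r\ge r(\cD)}(\eta/2)^{r}\le\eta^{\,r(\cD)}.\qedhere
\]
\end{proof}

The performance of the procedure follows at once.

\begin{theorem}\label{thm_upper}
Let $\cG\in X$, where $X$ is $R$ or $\Pi$, and let $n\ge C\log(p/\delta)$. The procedure has level $\delta$, and for every colour class $u$ of $\cG$,
\begin{align*}
\Prob_{\cG}(u\text{ is not a class of }\hG)&\le\delta+C\sqrt{\frac{\log(p/\delta)}{n}},\\
\Prob_{\cG}(\hG\ne\cG)&\le\delta+\frac{C}{\kappa_{X}(\cG)}\sqrt{\frac{\log(p/\delta)}{n}}.
\end{align*}
\end{theorem}

\begin{proof}
Under (\ref{eq_sandwich}), a class outside $\supp\cH_{\lambda}$ is a class of $\hG$. This gives the first bound. For the second, write $\kappa=\kappa_{X}(\cG)$, assume as we may that $\eta\le\kappa$, and take a cover $\mathfrak{D}$ attaining $\kappa$. If (\ref{eq_sandwich}) holds and $\hG\ne\cG$, then $\cH_{\lambda}\preceq\cD$ for some $\cD\in\mathfrak{D}$. All $r(\cD)$ are positive, so this has probability at most $\sum\eta^{r(\cD)}\le(\eta/\kappa)\sum\kappa^{r(\cD)}\le\eta/\kappa$.
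\end{proof}

Only independence and the density bound were used. The theorem therefore also applies to an arbitrary parameter vector whose coordinates have been independently perturbed, provided $K$ remains in $\Theta$ with graph $G$.

\section{Sample Sizes in the Four Lattices}

\subsection{Discretising the Parameters}

We first show that the data cannot distinguish the continuous parameter laws from laws with about $\sqrt{hn}$ atoms, under which exact ties occur. The device of matching moments goes back to \citet{lepski}.

\begin{proposition}\label{prop_discrete}
Let $m=\lceil\log_{2}(80d)\rceil$ and $q=\lfloor13m\Lambda^{2}\sqrt{hn}\rfloor$. There are laws $\pi'_{V}$ and $\pi'_{E}$, each on at most $q$ points of the support of $\pi_{V}$ and $\pi_{E}$ respectively, such that substituting them changes the law of the sample by at most $1/20$ in total variation.
\end{proposition}

\begin{proof}
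Put $\rho=1/(2\Lambda\sqrt{2hn})$ and divide $[-\Lambda,\Lambda]$ into at most $13\Lambda^{2}\sqrt{hn}$ intervals of length at most $\rho/2$. By Carath\'eodory's theorem, the restriction of either law to an interval has the same moments of orders $0,\ldots,m-1$ as a measure on at most $m$ points of its support. These measures define $\pi'_{V}$ and $\pi'_{E}$.

We replace the laws of the $\lambda_{u}$ one at a time. Condition on the other parameters and on the interval containing $\lambda_{u}$. Let $K$ correspond to some support point in that interval, and let $b_{1},\ldots,b_{p}$ be the eigenvalues of $K^{-1/2}T^{u}K^{-1/2}$. Then $\sum b_{i}^{2}\le2h\Lambda^{2}$. The density of the sample under $K+tT^{u}$ is
\[
f_{t}(y)=f_{0}(y)\prod_{i=1}^{p}(1+tb_{i})^{n/2}\exp\Big(-\frac t2\sum_{l=1}^{n}y_{l}^{\top}T^{u}y_{l}\Big),
\]
which is analytic in complex $t$ for $|t|<2\rho$. For $|t|\le\rho$ we have $|tb_{i}|\le1/2$, and comparison with the density $f_{\mathrm{Re}\,t}$ gives
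\[
\|f_{t}\|_{1}=\prod_{i}\Big(1+\frac{(b_{i}\,\mathrm{Im}\,t)^{2}}{(1+b_{i}\,\mathrm{Re}\,t)^{2}}\Big)^{n/4}\le\exp\Big(n\rho^{2}\sum_{i}b_{i}^{2}\Big)\le2.
\]
By Cauchy's formula, the $k$th Taylor coefficient of $f_{t}$ has $L^{1}$ norm at most $2\rho^{-k}$. The two mixing laws live on $|t|\le\rho/2$ and agree on the terms with $k<m$. The mixtures therefore differ by at most $\sum_{k\ge m}2\cdot2^{-k}=4\cdot2^{-m}$ in total variation. Summing over the $d$ classes gives at most $1/20$.
\end{proof}

Let $\Prob'$ denote probability under the discrete laws. If $\cG\in X$ and $\cG_{X}(K(\lambda))\neq\cG$, a procedure of level $\delta$ returns $\cG$ with probability at most $\delta$. Hence every such procedure satisfies
\begin{equation}\label{eq_lower}
\Prob_{\cG}(\hG=\cG)\le\delta+\tfrac1{20}+\Prob'\big(\cG_{X}(K(\lambda))=\cG\big).
\end{equation}

\subsection{Regular and Permutation-Generated Colourings}

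We have to show that if $q$ is somewhat less than $1/\kappa$, the ties are likely to make up a whole submodel in $X$. We use the following theorem of \citet{pp}. Let $\mathcal{F}$ be a non-empty increasing family of non-empty subsets of a finite set, whose minimal members have at most $l$ elements, where $l\ge2$. Call $\mathcal{F}$ \emph{$t$-small} if there is a family $\mathcal{T}$ with $\sum_{T\in\mathcal{T}}t^{|T|}\le1/2$ such that every member of $\mathcal{F}$ contains a member of $\mathcal{T}$. Let $t_{0}$ be the largest such $t$. Then a random set which contains each element independently with probability $t\ge C_{1}t_{0}\log l$ lies in $\mathcal{F}$ with probability at least $1/2$.

\begin{proposition}\label{prop_ties}
Let $\cG\in X$, where $X$ is $R$ or $\Pi$, and let $\kappa=\kappa_{X}(\cG)$. For a sufficiently small $c_{1}>0$, if $q\le c_{1}/(A\kappa\log^{2}d)$ then $\Prob'(\cG_{X}(K(\lambda))=\cG)\le11/20$.
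\end{proposition}

\begin{proof}
The hypothesis forces $\kappa<1$, so $X$ contains a fusion other than $\cG$. Call a set of irreducible fusions \emph{complete} if it includes all components of such a fusion. Put
\[
\theta=1/(23A),\qquad L=\lceil2\log(20d)\rceil,\qquad t=\theta/(eLq).
\]
For small $c_{1}$ we have $t\ge C_{1}\kappa\log d$.

\emph{Independent selection.} Suppose that each irreducible fusion $\cI$ is selected independently with probability $t^{r(\cI)}$. We claim that the selected set is complete with probability at least $1/2$. Give each $\cI$ its own $r(\cI)$ tokens, and let $T(\cH)$ be the set of tokens of the components of $\cH$, so that $|T(\cH)|=r(\cH)<d$. Let $\mathcal{F}$ be the increasing family generated by the $T(\cH)$ for fusions $\cH\ne\cG$ in $X$.

Suppose that $\mathcal{T}$ shows $\mathcal{F}$ to be $t_{0}$-small. We may assume that each $T\in\mathcal{T}$ is contained in some $T(\cH)$. The fusions owning a token in $T$ then have disjoint supports, so their meet $\cD_{T}$ has codimension at least $|T|$. Moreover $T\subseteq T(\cH)$ implies $\cH\preceq\cD_{T}$. The $\cD_{T}$ thus form a cover, and $t_{0}\le\kappa$. The claim follows from the theorem just quoted, with $\cI$ selected when all its tokens are drawn.

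It remains to compare this with the dependent events $\Omega_{\cI}$ that $\lambda$ is constant on every block of $\cI$. We do so by thinning, an idea familiar from \citet{lss}.

\emph{First thinning.} Independently of $\lambda$ and of each other, retain each $\cI$ with probability $\theta^{r(\cI)}$. Group the retained fusions into \emph{clusters}, the connected components under overlap of supports. To explore a cluster, start with a queue holding one class. At step $i$, take the next class and examine all unexamined fusions having it in their support. Append to the queue the new classes in the supports of those retained, and let $N_{i}$ be the sum of the sizes of these supports. Put $N_{i}=0$ once the queue is empty. By Proposition \ref{prop_forest}, given the past,
\[
\Ex\,e^{N_{i}}\le\exp\Big(\sum_{r\ge1}(A\theta e^{2})^{r}\Big)\le e^{1/2}.
\]
If the cluster has at least $L$ members then $N_{1}+\cdots+N_{L}\ge L$, whether or not the exploration ends within $L$ steps. This has probability at most $e^{-L/2}\le1/(20d)$. So with probability at least $19/20$ all clusters have fewer than $L$ members. Fix a retained set with this property.

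\emph{Second thinning.} Given any collection of equalities between parameters, the values on the resulting groups of classes are independent. If $a_{1},\ldots,a_{q}$ are the weights of the atoms, a group of $k$ classes takes the $i$th value with probability proportional to $a_{i}^{k}$. By Chebyshev's sum inequality, two groups of the same type with sizes $k$ and $k'$ agree with probability
\[
\frac{\sum_{i}a_{i}^{k+k'}}{\sum_{i}a_{i}^{k}\,\sum_{i}a_{i}^{k'}}\ge\frac1q.
\]
Hence $\Omega_{\cI}$ has probability at least $q^{-r(\cI)}$ given any collection of equalities.

Mark each retained $\cI$ independently with probability $1/L$. Put $Z_{\cI}=1$ if $\cI$ is marked and $\Omega_{\cI}$ holds, and $Z_{\cI}=0$ otherwise. Different clusters involve disjoint sets of parameters and are independent. Condition on the values of $Z_{\cJ}$ for the other members of the cluster of $\cI$. Let $\Omega$ be the intersection of the $\Omega_{\cJ}$ over those with value $1$, and let $\Phi$ be the product of $1-1_{\Omega_{\cJ}}/L$ over those with value $0$. Then $1/e\le\Phi\le1$, and the conditional probability that $Z_{\cI}=1$ is
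\[
\frac1L\,\frac{\Ex'(1_{\Omega_{\cI}}\Phi\mid\Omega)}{\Ex'(\Phi\mid\Omega)}\ge\frac{q^{-r(\cI)}}{eL}\ge(eLq)^{-r(\cI)}.
\]
So the $Z_{\cI}$ stochastically dominate independent indicators with means $(eLq)^{-r(\cI)}$.

Combined with the first thinning, these independent indicators select each $\cI$ with probability $t^{r(\cI)}$. The set of $\cI$ for which $\Omega_{\cI}$ holds is therefore complete with probability at least $1/2-1/20$. When it is complete, $K(\lambda)$ lies in a proper submodel of $\cG$ in $X$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let $X$ be $R$ or $\Pi$. In the setting of Section \ref{sec_setting}, every connected coloured graph $\cG\in X$ satisfies
\[
c\,\max\Big\{\log p,\ \frac{1}{h\,\kappa_{X}(\cG)^{2}\log^{6}p}\Big\}\le n_{X}(\cG)\le C\,\frac{\log p}{\kappa_{X}(\cG)^{2}}.
\]
The upper bound is attained by the procedure of Section 4, which does not depend on $\cG$, $\pi_{V}$ or $\pi_{E}$.
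\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm_upper} with $\delta=1/10$. If $n\le c/(h\kappa^{2}\log^{6}p)$, the number $q$ of Proposition \ref{prop_discrete} satisfies the hypothesis of Proposition \ref{prop_ties}. By (\ref{eq_lower}), the probability of selecting $\cG$ is then at most $1/10+1/20+11/20<4/5$.

For the remaining bound, following a spanning tree shows that $|\mathrm{Aut}(G)|\le p\Delta^{p-1}$. So $G$ has at least $p!/(p\Delta^{p-1})$ distinct labelled copies. The Kullback--Leibler divergence between the laws of the sample under two members of $\Theta$ is at most $np\Lambda^{2}/2$, and by convexity the same holds for mixtures. Fano's inequality, together with $n\geq1$ for small $p$, gives $n\ge c\log p$.
\end{proof}

By Proposition \ref{prop_distance}, $n_{X}(\cG)\le Cd^{2/j}\log p$ if all proper fusions have codimension at least $j$. In particular $n_{X}(\cG)\le Cd^{2}\log p$ always, and $n_{X}(\cG)$ is of exact order $\log p$ when $j\ge\log d$.

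\subsection{Edge Regular and Vertex Regular Colourings}

The same model $\cG$ also belongs to $B$, $P$ and $\cC$. There, equalities do not propagate.

\begin{theorem}\label{thm_b}
Let $X$ be $B$, $P$ or $\cC$. Every connected regular coloured graph $\cG$ satisfies
\[
c\,\frac{d^{4}}{h\log^{2}p}\le n_{X}(\cG)\le C\,d^{4}\log p.
\]
Let $u$ be a vertex class if $X=B$, an edge class if $X=P$, or any class if $X=\cC$. Then every procedure of level $\delta$ satisfies
\[
\Prob_{\cG}(u\text{ is a class of }\hG)\le\delta+\frac1{20}+C\,\frac{\sqrt{hn}\,\log p}{d}.
\]
\end{theorem}

\begin{proof}
With probability at least $1-4d^{2}M\varepsilon$, any two parameters differ by more than $4\varepsilon$. On the event of Proposition \ref{prop_level}, Step 2 then produces $\cG$. This gives the upper bound.

Merging any two vertex classes of $\cG$ preserves edge regularity, and merging any two edge classes preserves vertex regularity. Let $d'$ be the number of classes of the relevant type. Since $Q(\cG)$ is bipartite and connected with degrees at most $\Delta$, we have $d'\ge d/(\Delta+1)$. The probability that $d'$ independent draws from a law on $q$ points are distinct is largest for the uniform law, so it is at most $\exp(-\binom{d'}{2}/q)$. By (\ref{eq_lower}), success with probability $4/5$ at level $1/10$ requires $q>\binom{d'}{2}$. This gives the lower bound, which is trivial if $d'=1$.

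At most $q$ of the $d'$ classes have a value shared with no other. By symmetry, $u$ is one of them with $\Prob'$-probability at most $q/d'$. If it is not, then $u$ is not a class of any $\hG\preceq\cG_{X}(K(\lambda))$. The last claim follows from Proposition \ref{prop_discrete}.
\end{proof}

\subsection{Examples}

\begin{example}
Let $G$ be the cycle on $p$ vertices and let $\cG$ be generated by one reflection, so that $h=2$ and $d=p+1$. In a regular colouring of $G$, the colours of two consecutive nodes of the cycle $G_{F}$ determine the colour of the next. Any two nodes of equal colour are therefore related by a colour preserving automorphism. A proper fusion is thus generated by a dihedral group of order at least four, and has at most $p/2+1$ classes. Proposition \ref{prop_distance} applies with $j=p/2$ and gives $\kappa\ge c$. Hence $n_{R}(\cG)$ and $n_{\Pi}(\cG)$ are of order $\log p$, while $n_{B}(\cG)$ and $n_{P}(\cG)$ are of order $p^{4}$ up to logarithmic factors.
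\end{example}

\begin{example}
Consider paired data with unknown pairing. Let $H$ be a graph on $p/2$ vertices with degrees at most $\Delta/2$, edge connectivity $j\ge1$ and no non-trivial automorphism. Form $G$ by replacing each vertex by a non-adjacent pair and each edge by the four edges between two pairs. Let $\cG$ be generated by the permutation which swaps every pair, so that again $h=2$.

Each edge of $H$ carries two edge classes, and merging them is a fusion of codimension one. A cover not containing $\cG$ must contain all of these fusions. Together with Proposition \ref{prop_distance}, this shows that $\kappa_{R}(\cG)$ is of order $1/p$.

The automorphisms of $G$ are the swaps of arbitrary sets of pairs. A proper fusion in $\Pi$ therefore merges the two classes over every edge of some cut of $H$. There are at most $(p/2)^{2r/j}$ cuts of size $r$ \citep{karger}, so $\kappa_{\Pi}(\cG)\ge p^{-2/j}/3$. Up to logarithmic factors, the same model needs $p^{4}$ observations in $B$ or $P$, $p^{2}$ in $R$, and at most $p^{4/j}$ in $\Pi$.
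\end{example}

\section{Discussion}

For sparse graphs, the results answer the questions of \citet{gehrmann} on feasibility and error control. All four lattices can be searched in polynomial time with control of the overall error rate. But when the colour classes are small and numerous, only the regular and the permutation-generated lattice allow selection with fewer observations than variables. In particular, no version of the fused lasso can overcome the difficulty within the edge regular lattice. By the proof of Theorem \ref{thm_b}, any method which finds $\cG$ with probability $4/5$ from fewer than $cd^{4}/(h\log^{2}p)$ observations also returns $\cG$, with probability above $1/10$, at some matrix in a proper edge regular submodel.

Some limitations should be stated. The upper and lower bounds agree up to logarithms when $h$ is bounded or polylogarithmic, as it is for a fixed group acting on many variables. For larger classes they are a factor $h$ apart. Our procedure does not average within classes, and we do not know when averaging can be exploited in polynomial time. The powers of $\log p$ and $\Delta$ have not been optimised, and the constants are too large to guide the choice of $\varepsilon$ in practice.

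Finally, connectedness cannot simply be dropped. On the empty graph every colouring is permutation-generated and no equality forces another. At the other extreme, for dense graphs the entries of $K$ cannot in general be estimated individually when $n<p$, and a different method would be needed.

\end{document}
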